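# The Price of User Dropouts in Multi-server Secure Aggregation with One Message per User

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-server secure aggregation, each of $U\ge 3$ servers receives masked inputs from $V$ users. After one broadcast per server, every server must learn the sum and nothing else, even with the help of $T$ users. Li, Zhang, Wan, Sun, Ji, and Caire showed that, if all users participate, the optimal source key rate is $r=\min\{U+V+T-2,UV-1\}$ and all other rates are one. We ask how far this result extends when only $N<UV$ users are guaranteed to survive. Each user still sends one message to one server, and the servers still hold no keys. Neither the survivors nor the user–server association is known when the keys and messages are formed.

We prove that the task is feasible if and only if $N>V+T$. If, in addition, $N\ge r$ and the field has characteristic greater than $(UV)^2$, we determine the optimal rate region. With $\beta=r/(N+1-V-T)$, the minimum user message rate and individual key rate are $1+\beta$, the minimum broadcast rate is $1$, and the minimum source key rate is $(N+1)\beta$. Thus $r$ governs a communication overhead that no amount of key can remove.

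For other fields and other feasible $N$ we give inner and outer bounds. A three-user example shows that the region depends on the characteristic, even for nonlinear schemes.

## I. Introduction

In federated learning, a model is trained by repeatedly summing updates computed on users' devices. An individual update can expose the data behind it, so secure aggregation [1] is used to release only the sum. Devices often fail to report, and a useful protocol must deliver the sum over whichever users remain.

The information-theoretic study of secure aggregation asks how much communication and key this requires under perfect security. With one server and $K$ reliable users, the optimal source key rate is $K-1$ [2]. Li et al. [3] divided $K=UV$ users among $U$ servers and showed that the rate falls to $r=\min\{U+V+T-2,UV-1\}$ against $T$ colluding users. Heterogeneous security requirements were treated in [4]. In the scheme of [3] the masks cancel only if every user reports, and dynamic participation is left there as an open direction.

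The usual remedy for dropouts is to ask the survivors for a second message. Zhao and Sun [5] found its optimal rate to be $1/(N-T)$ when at least $N$ users survive. The same approach has been studied with user-generated keys [6], [7], in hierarchical networks [8], and in decentralized networks [9]. Schemes with a single user transmission are known under other assumptions. In [10] the users decode, and each stores a key of rate $K$. In [11] each user sends shares to all servers. In [12] a committee assists the server and security is computational.

This paper keeps the two-hop protocol of [3] and allows no second user message. With one keyless server this is impossible: a server that can decode the sums over $\mathcal A$ and $\mathcal A\setminus\{i\}$ learns the input of user $i$. With several servers the obstruction disappears, because no server holds enough messages to compute a second sum. We show that dropouts can then be tolerated, and that their cost is governed by the key rate $r$ of [3].

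Our scheme attaches a polynomial share of the source key to each masked input, following Shamir and ramp sharing [13], [14]. Its plain version uses degree $N-1$, so that $N$ shares determine all masks. This need not be optimal. The optimal version uses degree $N$. Then $N$ shares no longer determine the polynomial, but a derivative identity ensures that they determine the sum of the corresponding masks. The security proof uses the noncommutative rank theorem [15], [16]. The converse combines the counting argument of [3] with the differencing observation above and Han's inequality [17].

### A. Summary of Contributions

The results concern $U\ge3$ and $N<UV$. Except in the last item, the association is not known in advance.

- Over every finite field, the problem is feasible if and only if $N>V+T$.
- For feasible $N\ge r$ and characteristic greater than $(UV)^2$, we characterize the full four-dimensional rate region. The condition $N\ge r$ excludes at most $U-3$ feasible values of $N$.
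- We show that the condition on the characteristic cannot be removed altogether.
- For feasible $N\ge r$, our lower bound on the overhead persists under a fixed, known association, up to a factor $1-(V-1)/(N-T)$. It is unchanged when $T=0$.

*Notation.* We write $[m]=\{1,\dots,m\}$ and $X_{\mathcal A}=(X_i)_{i\in\mathcal A}$. Entropies are in $q$-ary units. The formal derivative of $F(x)$ is $F'$. Throughout,

$$K=UV,\qquad C=V+T,\qquad d=N+1-C,\qquad r=\min\{U+C-2,\;K-1\}.$$

## II. Problem Formulation

Fix $U\ge3$, $V\ge1$, $T\ge0$, and $1\le N\le K-1$. User $i\in[K]$ has an input $W_i$, uniform on $\mathbb F_q^L$, and a key $Z_i$ of $L_Z$ symbols. The keys are functions of a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols. The variables $W_1,\dots,W_K,Z_\Sigma$ are mutually independent. We write $W=W_{[K]}$ and $S_{\mathcal A}=\sum_{i\in\mathcal A}W_i$.

In the first hop, user $i$ sends a message $X_i$ of $L_X$ symbols, with

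$$H(X_i\mid W_i,Z_i)=0. \tag{1}$$

A *pattern* consists of an association and a surviving set. The association is a partition $(\mathcal M_1,\dots,\mathcal M_U)$ of $[K]$ into groups of size $V$, where $\mathcal M_u$ is attached to server $u$. The surviving set is any $\mathcal A\subseteq[K]$ with $|\mathcal A|\ge N$. The keys and the messages $X_i$ do not depend on the pattern.

The servers learn the pattern after the first hop. This signaling does not grow with $L$ and is not counted, as in [5], [8]. In the second hop, server $u$ broadcasts a message $Y_u$ of $L_Y$ symbols. Its encoder may depend on the pattern, and

$$H(Y_u\mid X_{\mathcal A\cap\mathcal M_u})=0. \tag{2}$$

For every pattern, every $k\in[U]$, and every $\mathcal T\subseteq[K]$ with $|\mathcal T|\le T$, we require

$$\text{[Correctness]}\quad H\big(S_{\mathcal A}\mid Y_{[U]\setminus\{k\}},X_{\mathcal A\cap\mathcal M_k}\big)=0, \tag{3}$$

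$$\text{[Security]}\quad I\big(Y_{[U]\setminus\{k\}},X_{\mathcal M_k};\,W\mid S_{\mathcal A},W_{\mathcal T},Z_{\mathcal T}\big)=0. \tag{4}$$

Condition (4) gives the server all of $X_{\mathcal M_k}$, because a message declared lost may arrive late.

The rates $(R_X,R_Y,R_Z,R_{Z_\Sigma})$ are the corresponding lengths divided by $L$. For fixed $q$, the optimal region $\mathcal R^*$ is the closure of the set of rate tuples of schemes satisfying (1)–(4), over all $L$. Encoders may be nonlinear. Restricting to $\mathcal A=[K]$ and one association gives the problem of [3].

## III. Main Results

Define

$$\mathcal R(\beta)=\{(R_X,R_Y,R_Z,R_{Z_\Sigma}):\ R_X\ge1+\beta,\ R_Y\ge1,\ R_Z\ge1+\beta,\ R_{Z_\Sigma}\ge(N+1)\beta\}.$$

**Theorem 1.** *Suppose that $V+T<N<UV$, that $N\ge r$, and that $\mathbb F_q$ has characteristic greater than $(UV)^2$. Then*

$$\mathcal R^*=\mathcal R\!\left(\frac{\min\{U+V+T-2,\;UV-1\}}{N+1-V-T}\right).$$

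**Theorem 2.** *Let $q$ be any prime power and $N<UV$. If $N\le V+T$, then $\mathcal R^*=\emptyset$. If $N>V+T$, then*

$$\mathcal R\!\left(\frac{r}{N-V-T}\right)\subseteq\mathcal R^*\subseteq\mathcal R\!\left(\frac{\min\{r,N\}}{N+1-V-T}\right).$$

**Theorem 3.** *Let $q$ be any prime power and $N<UV$, and impose (3) and (4) for only one fixed association. The problem remains infeasible for $N\le V+T$. If $N>V+T$ and $N\ge r$, every scheme satisfies*

$$\min\{R_X,R_Z\}\ge1+\max\left\{\frac{r}{N-T},\ \frac{r-T}{N+1-V-T}\right\}.$$

The overhead in Theorem 1 arises as follows. Any $N+1$ messages determine their $N+1$ inputs, while any $C$ of them reveal nothing. The other $d$ messages must therefore supply $N+1$ symbols of input information. They must also supply the $r-C$ key symbols that protect the broadcasts. The total is $d+r$ symbols, or $1+r/d$ per message.

The overhead is small in large systems. Take $U=V=T=100$ and allow half of the users to drop out. Then $R_X\approx1.062$, and the source key rate rises from $298$ to about $310.4$.

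## IV. Achievability Proof of Theorems 1 and 2

We begin with the smallest instance, which already shows the role of the derivative.

### A. Achievability Proof of Example 1

**Example 1.** Let $(U,V,T,N)=(3,1,0,2)$, let $q$ be odd, and let $L=1$. Label each server by its user. The source key is a uniform polynomial $F$ of degree at most two. For distinct $\alpha_1,\alpha_2,\alpha_3\in\mathbb F_q$, set

$$Z_i=\big(F'(\alpha_i),F(\alpha_i)\big),\qquad X_i=\big(W_i+F'(\alpha_i),\,F(\alpha_i)\big).$$

Server $i\in\mathcal A$ broadcasts

$$Y_i=W_i+F'(\alpha_i)-\frac{2}{|\mathcal A|-1}\sum_{j\in\mathcal A\setminus\{i\}}\frac{F(\alpha_i)}{\alpha_i-\alpha_j}.$$

Every such $F$ satisfies $F'(\alpha_i)+F'(\alpha_j)=2\,(F(\alpha_i)-F(\alpha_j))/(\alpha_i-\alpha_j)$. Hence $\sum_{i\in\mathcal A}Y_i=S_{\mathcal A}$.

For security, consider server $k$, and let $i,j$ be the other users. The message $X_k$ is uniform given $W$. If only one of $i,j$ survives, its broadcast is determined by $X_k$ and $S_{\mathcal A}$.

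Suppose both survive. The polynomials with $F(\alpha_k)=F'(\alpha_k)=0$ are the multiples of $(x-\alpha_k)^2$. On this polynomial, the key part of $Y_i$ equals

$$\frac{2}{|\mathcal A|-1}\cdot\frac{(\alpha_i-\alpha_k)(\alpha_k-\alpha_j)}{\alpha_i-\alpha_j}\ne0.$$

Thus $(X_k,Y_i)$ is uniform given $W$, and $Y_j$ is determined by this pair and $S_{\mathcal A}$. The scheme is secure and has rates $(2,1,2,3)$.

### B. General Achievability Proof

Assume $N>C$, so that $d\ge2$ and $r\ge C+1$. We use polynomials of degree at most $n$. For Theorem 2 we take $n=N-1$. For Theorem 1 we take $n=N$, and whenever $n=N$ we assume the hypotheses of that theorem. Put $d_n=n+1-C$. It suffices to approach the tuple

$$\big(1+\beta,\ 1,\ 1+\beta,\ (n+1)\beta\big),\qquad \beta=r/d_n. \tag{5}$$

We first work over an algebraically closed field $\Omega$ of infinite transcendence degree over $\mathbb F_q$, and pass to a finite field at the end.

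#### 1) Masking rules

Let $\alpha=(\alpha_1,\dots,\alpha_K)$ be distinct points of $\Omega$. A *rule* for $\alpha$ consists of linear functionals $\mu_1,\dots,\mu_K$ on $\Omega[x]_{\le n}$ and scalars $\lambda_i^{\mathcal A}$, with $\lambda_i^{\mathcal A}=0$ for $i\notin\mathcal A$. We require the functionals

$$m_i^{\mathcal A}(F)=\mu_i(F)-\lambda_i^{\mathcal A}F(\alpha_i)$$

to satisfy

$$\sum_{i\in\mathcal A}m_i^{\mathcal A}=0\qquad\text{for all }|\mathcal A|\ge N. \tag{6}$$

Here $\mu_i(F)$ is a mask, and $m_i^{\mathcal A}(F)$ is that mask after the server has corrected it using the share $F(\alpha_i)$.

The rules form a vector space. A tuple $(\mu_i)$ extends to a rule exactly when $\sum_{i\in\mathcal A}\mu_i(F)=0$ for every $|\mathcal A|\ge N$ and every $F$ vanishing on $\alpha_{\mathcal A}$. For $n=N-1$, such an $F$ is zero, so every tuple extends.

For $n=N$, define

$$Q_iF=\frac{F(x)-F(\alpha_i)}{x-\alpha_i}-\frac{F'(x)}{N}. \tag{7}$$

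If $F\ne0$ vanishes on $\alpha_{\mathcal A}$, then $|\mathcal A|=N$ and $F$ is a scalar multiple of $\prod_{i\in\mathcal A}(x-\alpha_i)$. The product rule then gives $\sum_{i\in\mathcal A}Q_iF=0$. Hence $\mu_i=\eta\circ Q_i$ extends to a rule for every linear functional $\eta$.

#### 2) A rank bound

Fix a pattern and a set $\mathcal C$ of $C$ users that contains some group $\mathcal M_k$. Let $\mathcal H=\mathcal A\setminus\mathcal C$, and let $b\ge1$ be the number of groups that meet $\mathcal H$.

Call $c\in\Omega^K$ *observable* if it is supported on $\mathcal A\cup\mathcal C$ and is constant on each $\mathcal H\cap\mathcal M_u$. The indicator vector $\epsilon$ of $\mathcal A$ is observable. Let $\Gamma$ be a complement of $\Omega\epsilon$ among the observable vectors, with a basis over $\mathbb F_q$. For $n=N$ we take the complement defined by $\sum_ic_i=0$. Since $b\le\min\{U-1,K-C\}$,

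$$\dim\Gamma=C+b-1\le r. \tag{8}$$

Let $\mathcal F\subseteq\Omega[x]_{\le n}$ be the $d_n$-dimensional space of polynomials vanishing on $\alpha_{\mathcal C}$. For a subspace $E\subseteq\Gamma$, put

$$\mathcal F(E)=\Big\{F\in\mathcal F:\ \sum_ic_i\,m_i^{\mathcal A}(F)=0\text{ for all }c\in E\text{ and all rules}\Big\}.$$

We need to show that $\mathcal F(E)$ is small. This leads to the equation

$$\sum_i\frac{v_i\cdot\mathbf F(x)}{x-\alpha_i}=G'(x) \tag{9}$$

in a pair of polynomials $\mathbf F=(F,G)$, where the $v_i$ are vectors of length two. At distinct points, (9) is equivalent to the linear system

$$v_i\cdot\mathbf F(\alpha_i)=0\ \text{ for all }i,\qquad \sum_iv_i\cdot\frac{\mathbf F(x)-\mathbf F(\alpha_i)}{x-\alpha_i}=G'(x). \tag{10}$$

At arbitrary points, (10) still implies (9).

Suppose the $v_i$ lie in $\mathbb K^2$ for a subfield $\mathbb K$, and the $\alpha_i$ are algebraically independent over $\mathbb K$. The coefficients of (10) are polynomials in $\alpha$ over $\mathbb K$. Therefore *substituting $\alpha_j=\alpha_i$ in (10) cannot decrease the dimension of its solution space*. The same holds if further linear conditions with polynomial coefficients are imposed.

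**Lemma 1.** *Let the characteristic exceed $K^2$, let $|\mathcal A|>N$, and put $\nu=N/|\mathcal A|$. Let $c\in\mathbb K^K$ be nonzero with $\sum_ic_i=0$, and let $\alpha_1,\dots,\alpha_K$ be algebraically independent over $\mathbb K$. Put $v_i=(c_i,\nu\epsilon_i)$ and fix $i_0\in[K]$. Then the solutions of (9) of degree at most $N$ with $F(\alpha_{i_0})=0$ form a space of dimension at most one.*

*Proof.* We lower the degree by merging points. Suppose $v_i$ and $v_j$ are linearly independent, and substitute $\alpha_j=\alpha_i$. Then (10) forces $\mathbf F(\alpha_i)=0$, so $\mathbf F=(x-\alpha_i)\mathbf F_1$. Dividing (9) by $x-\alpha_i$ shows that $\mathbf F_1$ solves (9) for the list in which $v_i,v_j$ are replaced by the single vector

$$v_i+v_j-(0,1).$$

The remaining points are still algebraically independent. A merge thus lowers the degree bound by one and does not decrease the dimension of the solution space.

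The first step uses the condition $F(\alpha_{i_0})=0$. If $i_0\in\mathcal A$, this condition and (10) give $\mathbf F(\alpha_{i_0})=0$. Dividing as above replaces $v_{i_0}$ by $w=v_{i_0}-(0,1)$. If $i_0\notin\mathcal A$, choose $j\in\mathcal A$ such that the support of $c$ is not $\{i_0,j\}$, and substitute $\alpha_j=\alpha_{i_0}$. Again $\mathbf F(\alpha_{i_0})=0$, and division replaces $v_{i_0},v_j$ by $w=v_{i_0}+v_j-(0,1)$.

We continue to merge original vectors into $w$. After $m$ steps we maintain the following properties, which hold for $m=1$:

- the degree bound is $N-m$, and the vectors sum to $(0,N-m)$;
- their first coordinates are not all zero;
- $w$ has absorbed $a$ indices of $\mathcal A$, where $1\le a\le m$.

The second coordinate of $w$ is $a\nu-m$. It is nonzero because $aN-m|\mathcal A|$ is an integer in $[-K^2,-1]$.

If $m<N$, the first two properties show that the vectors span $\mathbb K^2$. Some $v_i$ is therefore independent of $w$. We merge these two unless doing so would make all first coordinates zero. In that exceptional case, $w$ and $v_i$ are precisely the vectors with nonzero first coordinate. Since $|\mathcal A|-a\ge2$, there is an unabsorbed $j\in\mathcal A\setminus\{i\}$. Its vector $(0,\nu)$ is independent of $w$, and we merge it instead. In both cases the three properties persist.

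At $m=N$, the unknown $\mathbf F$ is a constant vector with $w\cdot\mathbf F=0$. As $w\ne0$, the dimension is at most one. ∎

**Lemma 2.** *Let $E\subseteq\Gamma$ have dimension $e\ge1$ and a basis with entries in a subfield $\mathbb K\supseteq\mathbb F_q$. If $\alpha_1,\dots,\alpha_K$ are algebraically independent over $\mathbb K$, then*

$$d_n-\dim\mathcal F(E)\ \ge\ \frac{d_n\,e}{r}. \tag{11}$$

*Proof.* By (8), inequality (11) holds whenever $\mathcal F(E)=0$. All vectors chosen from $E$ below have entries in $\mathbb K$.

Let $F\in\mathcal F(E)$ and $c\in E$. In a rule with $\mu=0$, the vector $\lambda^{\mathcal A}$ can be any linear relation among the evaluations at $\alpha_{\mathcal A}$. The values $(c_iF(\alpha_i))_{i\in\mathcal A}$ satisfy all such relations. Hence some $J\in\Omega[x]_{\le n}$ has $J(\alpha_i)=c_iF(\alpha_i)$ for all $i\in\mathcal A$. For every rule, (6) then gives

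$$\sum_ic_i\mu_i(F)=\sum_{i\in\mathcal A}\lambda_i^{\mathcal A}J(\alpha_i)=\sum_{i\in\mathcal A}\mu_i(J). \tag{12}$$

If $n=N-1$, the $\mu_i$ are arbitrary, so $c_iF=\epsilon_iJ$ for every $i$. A nonzero $c\in\Gamma$ is not a multiple of $\epsilon$, so $F=0$. This proves (11) for $n=N-1$.

Now let $n=N$, so that $d_n=d$. Taking $\mu_i=\eta\circ Q_i$ in (12), for all $\eta$, yields $\sum_ic_iQ_iF=\sum_{i\in\mathcal A}Q_iJ$. We have $\sum_ic_i=0$, and $c_iF(\alpha_i)=\epsilon_iJ(\alpha_i)$ for every $i$. With $\nu=N/|\mathcal A|$ and $G=-J/\nu$, the identity becomes

$$\sum_i\frac{c_iF+\nu\epsilon_iG}{x-\alpha_i}=G'. \tag{13}$$

*Case 1: $|\mathcal A|=N$.* Put $\Pi=\prod_{i\in\mathcal A}(x-\alpha_i)$ and $\psi_c=\sum_ic_i/(x-\alpha_i)$. Equation (13) says that $F\psi_c/\Pi=(G/\Pi)'$, so all residues of $F\psi_c/\Pi$ vanish. For $i\in\mathcal H$, write $\phi_i=(x-\alpha_i)F/\Pi$. The residue at $\alpha_i$ gives

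$$c_i\,\phi_i'(\alpha_i)+\phi_i(\alpha_i)\sum_{j\ne i}\frac{c_j}{\alpha_i-\alpha_j}=0. \tag{14}$$

If $c\ne0$, then $c$ has at least two nonzero entries. By algebraic independence, the sum in (14) is then nonzero.

Suppose $e\ge2$. For each $i\in\mathcal H$, choose $c\ne0$ with $c_i=0$. Then (14) gives $F(\alpha_i)=0$. Thus $F$ vanishes on $\alpha_{\mathcal A}$, and $F=\tau\Pi$ for a scalar $\tau$. All residues of $\tau\psi_c$ vanish, so $\tau=0$. Hence $\mathcal F(E)=0$.

Suppose $e=1$. For each $i\in\mathcal H$, equation (14) is a nontrivial linear condition on $(F(\alpha_i),F'(\alpha_i))$. We have $|\mathcal H|\ge d-1\ge\lfloor d/2\rfloor$. By Hermite interpolation, these pairs can be prescribed arbitrarily at $\lfloor d/2\rfloor$ points of $\alpha_{\mathcal H}$ by a polynomial in $\mathcal F$. Hence $d-\dim\mathcal F(E)\ge\lfloor d/2\rfloor$, which is at least $d/r$ when $r\ge3$. If $r=2$, then $C=1$, $K=3$, and $d=2$, and the same conclusion holds.

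*Case 2: $|\mathcal A|>N$.* Lemma 1 with $i_0\in\mathcal C$ gives $\dim\mathcal F(E)\le1$. If $e\le r-C$, then

$$d(r-e)\ge dC\ge d+C-1=N\ge r.$$

This is equivalent to $d-1\ge de/r$, and (11) follows.

It remains to treat $e\ge r-C+1$. Here $e\ge\max\{b,2\}$, and we show that $\mathcal F(E)=0$. Suppose $0\ne F\in\mathcal F(E)$.

Being constant on $\mathcal H$ imposes $b-1$ linear conditions. Hence some nonzero $c\in E$ takes a constant value $\gamma$ on $\mathcal H$. For any such $c$, the polynomials $J$ and $\gamma F$ agree on $\alpha_{\mathcal A}$, so they are equal. Equation (13) becomes

$$F\sum_{i\in\mathcal C}\frac{c_i-\gamma\epsilon_i}{x-\alpha_i}=-\frac{\gamma}{\nu}F'. \tag{15}$$

Since $F\ne0$ and $c\ne0$, we have $\gamma\ne0$. This has two consequences.

First, every root of $F$ is a pole of $F'/F$, because the characteristic exceeds $\deg F$. By (15), $F$ is a scalar multiple of $F_0=\prod_{l\in\mathcal C}(x-\alpha_l)^{n_l}$ for some integers $n_l\ge1$.

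Second, the map $c\mapsto\gamma$ is injective on the vectors of $E$ that are constant on $\mathcal H$. As $e\ge2$, some $\tilde c\in E$ has $\tilde c_i\ne\tilde c_j$ for two indices $i,j\in\mathcal H$.

Consider (10) with $v_l=(\tilde c_l,\nu\epsilon_l)$ and $\mathbf F=(\tau F_0,G)$, as a system in $(\tau,G)$. By (13) it has a nonzero solution, so it still has one after substituting $\alpha_j=\alpha_i$. The vectors $v_i,v_j$ are independent, so this solution has $\tau F_0(\alpha_i)=0$. Since $i\notin\mathcal C$, we get $\tau=0$. Therefore $G\ne0$ and

$$G'/G=\sum_{l\in\mathcal A}\frac{\nu}{x-\alpha_l}.$$

Take $l\in\mathcal A\setminus\{i,j\}$, which exists because $|\mathcal A|\ge3$. The multiplicity $m\in\{0,\dots,N\}$ of $\alpha_l$ in $G$ satisfies $m|\mathcal A|=N$ in $\Omega$. This is impossible, since $0<N<|\mathcal A|$ and the characteristic exceeds $K^2$. ∎

#### 3) From the rank bound to block codes

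For a linear space $\mathcal B$ of linear maps, let $\mathcal B(E)$ denote the span of $\{Bx:B\in\mathcal B,\ x\in E\}$. We use the following known result.

**Noncommutative rank theorem** [15], [16]. *Let $\mathcal B$ be a linear space of square matrices over an algebraically closed field $\Omega$. If $\dim\mathcal B(E)\ge\dim E$ for every subspace $E$, then $\mathcal B\otimes\Omega^{t\times t}$ contains an invertible matrix for some $t\ge1$.*

**Lemma 3.** *Let $\mathcal B$ be a linear space of maps $\Gamma\to\Lambda$ between finite-dimensional $\Omega$-spaces, and let $\kappa$ be a positive integer. Suppose $\dim\mathcal B(E)\ge\kappa\dim E$ for every subspace $E\subseteq\Gamma$. Then, for all multiples $t$ of some $t_0\ge1$, the space $\mathcal B\otimes\Omega^{t\times\kappa t}$ contains an injective map $\Gamma^{\kappa t}\to\Lambda^t$.*

*Proof.* Let $\mathcal B_1=\mathcal B\otimes\Omega^{1\times\kappa}$. For $E_1\subseteq\Gamma^\kappa$, let $E$ be the sum of its $\kappa$ coordinate projections. Then $\mathcal B_1(E_1)=\mathcal B(E)$, whose dimension is at least $\kappa\dim E\ge\dim E_1$.

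Add free columns to make the matrices of $\mathcal B_1$ square. The hypothesis of the theorem still holds, because a subspace with a nonzero component in the new coordinates has image $\Lambda$. Apply the theorem and delete the added columns. Direct sums give all multiples of $t_0$. ∎

#### 4) Key generation and messages

Fix an integer $h\ge1$, and set $\ell=rh+r^2$, $\kappa=d_nh$, and $L=\kappa t$, with $t$ chosen below. Choose tuples $\alpha^{(1)},\dots,\alpha^{(\ell)}\in\Omega^K$ whose $\ell K$ entries are algebraically independent over $\mathbb F_q$.

The source key consists of polynomials $F_{s,j}$ of degree at most $n$, for $s\in[\ell]$ and $j\in[t]$. For each $(s,j,l)\in[\ell]\times[t]\times[L]$ we will choose a rule for $\alpha^{(s)}$. User $i$ has a share $D_i$, a mask $P_i$, and a corrected mask $P_i^{\mathcal A}$, given by

$$D_i=\big(F_{s,j}(\alpha_i^{(s)})\big)_{s,j},\qquad P_i(l)=\sum_{s,j}\mu_{i;s,j,l}(F_{s,j}),\qquad P_i^{\mathcal A}(l)=\sum_{s,j}m^{\mathcal A}_{i;s,j,l}(F_{s,j}).$$

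The scheme is

$$Z_i=(P_i,D_i),\qquad X_i=(W_i+P_i,\,D_i),\qquad Y_u=\sum_{i\in\mathcal A\cap\mathcal M_u}\big(W_i+P_i^{\mathcal A}\big). \tag{16}$$

Server $u$ can form $Y_u$ because $P_i-P_i^{\mathcal A}$ is a linear function of $D_i$.

We claim that the rules can be chosen so that the following holds for every pattern and every set $\mathcal C$ as in part 2).

**(S)** As the source key ranges over the values with $D_{\mathcal C}=0$, the tuple $\big(\sum_ic_iP_i^{\mathcal A}\big)_c$, with $c$ running over an $\mathbb F_q$-rational basis of $\Gamma$, takes every value.

Fix a pattern and $\mathcal C$. Let $\mathcal F_s$ be the space $\mathcal F$ for $\alpha^{(s)}$, and let $\Lambda=\bigoplus_s\mathcal F_s^*$. A choice of one rule for each $s$ defines a map $\Gamma\to\Lambda$, which sends $c$ to the functionals $\sum_ic_im_i^{\mathcal A}$. These maps form a linear space $\mathcal B$. The rules for different $s$ are chosen separately, so

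$$\dim\mathcal B(E)=\sum_{s=1}^{\ell}\big(d_n-\dim\mathcal F_s(E)\big).$$

By (8), any subspace $E\subseteq\Gamma$ has a basis over a field $\mathbb K$ generated over $\mathbb F_q$ by at most $r^2$ elements. The $\ell K$ points have transcendence degree at least $\ell K-r^2$ over $\mathbb K$. Hence all but at most $r^2$ of the tuples $\alpha^{(s)}$ are algebraically independent over $\mathbb K$. Lemma 2 gives

$$\dim\mathcal B(E)\ge rh\cdot\frac{d_n\dim E}{r}=\kappa\dim E.$$

As the rules vary, the transposes of the maps in (S) are exactly the elements of $\mathcal B\otimes\Omega^{t\times L}$. There are finitely many patterns and sets $\mathcal C$, so one $t$ satisfies Lemma 3 for all of them. For each, some maximal minor is then a nonzero polynomial on the vector space of rule choices. Since $\Omega$ is infinite, one choice makes all these minors nonzero. This proves (S).

To pass to a finite field, compute the minors in the bases $x^a\prod_{i\in\mathcal C}(x-\alpha_i^{(s)})$, $0\le a<d_n$. Consider the $\mathbb F_q$-algebra generated by the points, the coefficients of the rules, and the inverses of the minors. It is finitely generated, so its quotient by a maximal ideal is a finite field $\mathbb F_{q^f}$. The identities (6) and the nonvanishing of the minors persist in the quotient.

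We run (16) over $\mathbb F_{q^f}$ with independent uniform polynomials $F_{s,j}$. Each symbol is regarded as $f$ symbols of $\mathbb F_q$, which does not change the rates.

#### 5) Rates, correctness, and security

We have $L_X=L_Z=L+\ell t$, $L_Y=L$, and $L_{Z_\Sigma}=(n+1)\ell t$. Since $\ell t/L=(r+r^2/h)/d_n$, the rates tend to (5) as $h\to\infty$. By (6), $\sum_uY_u=S_{\mathcal A}$, so the scheme is correct.

For security, fix a pattern, $k$, and $\mathcal T$, and choose $\mathcal C\supseteq\mathcal M_k\cup\mathcal T$ of size $C$. Let $w,w'$ be input values that agree on $\mathcal T$ and have the same sum over $\mathcal A$. By (S), there is a source key value $\Delta$ with $D_{\mathcal C}(\Delta)=0$ and

$$\sum_ic_iP_i^{\mathcal A}(\Delta)=\sum_ic_i(w_i-w_i') \tag{17}$$

for all $c$ in the basis of $\Gamma$. Both sides vanish for $c=\epsilon$. Hence (17) holds for the indicator of each user in $\mathcal C$ and of each set $\mathcal H\cap\mathcal M_u$.

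In particular, $P_i(\Delta)=w_i-w_i'$ for $i\in\mathcal C$, and this is zero for $i\in\mathcal T$. Thus the input–key pairs $(w,z)$ and $(w',z+\Delta)$ produce the same $X_{\mathcal M_k}$, $Y_{[U]}$, and $Z_{\mathcal T}$. The source key is uniform, so the conditional law of these variables given $W$ depends only on $(S_{\mathcal A},W_{\mathcal T})$. This implies (4).

## V. Converse Proof of Theorems 1–3

One consequence of correctness is used repeatedly. Fix the source key and all inputs except $W_i$, where $i\in\mathcal A\cap\mathcal M_u$. Then *both $X_i$ and $Y_u$ are injective functions of $W_i$*, since otherwise a server other than $u$ could not decode $S_{\mathcal A}$. In particular, $R_Y\ge1$.

### A. Converse Proof of Example 1

Let $(U,V,T,N)=(3,1,0,2)$, now over any field. The three messages determine every pair sum and the total sum, and hence all inputs. The message $X_3$ alone is independent of $W$ (Lemma 4 below). Using the broadcasts for $\mathcal A=[3]$, security and injectivity give

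$$H(X_1,X_2\mid X_3)\ge3L+H(Y_1,Y_2\mid X_3,W)=3L+H(Y_1,Y_2\mid X_3,S_{[3]})\ge4L. \tag{18}$$

Thus $R_X\ge2$, which matches Example 1 for odd $q$. For even $q$ more is needed. A similar dependence on the characteristic is known for linear codes on sum-networks [18].

**Proposition 1.** *If $(U,V,T,N)=(3,1,0,2)$ and $q$ is even, every scheme satisfies $R_X+R_Y\ge7/2$. Hence the conclusion of Theorem 1 fails in this case.*

*Proof.* Let $Y_1,Y_2$ now be the broadcasts for $\mathcal A=\{1,2\}$, and write $S_{ij}=W_i+W_j$. Fix $i\in\{1,2\}$. The pair $(Y_i,S_{i3})$ is a function of $(X_i,X_3)$.

The sum $S_{i3}$ is independent of $S_{12}$. By security at server 3, it is therefore independent of $(X_3,Y_i)$. Injectivity gives $H(Y_i\mid X_3)\ge L$, so $H(Y_i,S_{i3}\mid X_3)\ge2L$.

Server 3 decodes $S_{12}$ from $(Y_1,Y_2)$, and $S_{23}=S_{12}+S_{13}$ in characteristic two. Thus $H(Y_1,Y_2,S_{13},S_{23})\le2L_Y+L$, and

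$$I(X_1;X_2\mid X_3)\ge I(Y_1,S_{13};Y_2,S_{23}\mid X_3)\ge3L-2L_Y.$$

Adding (18) gives $2L_X\ge H(X_1\mid X_3)+H(X_2\mid X_3)\ge7L-2L_Y$. ∎

### B. General Converse Proof

The next two lemmas hold over every field, for each association under which (3) and (4) are imposed.

**Lemma 4.** *If $\mathcal D\subsetneq[K]$ and $|\mathcal D\setminus\mathcal M_k|\le T$, then*

$$I\big(X_{\mathcal D};W_{\mathcal D\cap\mathcal M_k}\mid W_{\mathcal D\setminus\mathcal M_k}\big)=0. \tag{19}$$

*Consequently, $I(X_{\mathcal D};W)=0$ for every $\mathcal D\subsetneq[K]$ with $|\mathcal D|\le T+1$. If all associations must be served, the same holds for $|\mathcal D|\le C$.*

*Proof.* Apply (4) with $\mathcal A=[K]$ and $\mathcal T=\mathcal D\setminus\mathcal M_k$. Some user lies outside $\mathcal D$, so $W_{\mathcal D\cap\mathcal M_k}$ is independent of $(S_{[K]},W_{\mathcal T},Z_{\mathcal T})$. By (4), it is then independent of $(X_{\mathcal M_k},W_{\mathcal T},Z_{\mathcal T})$. This triple determines $X_{\mathcal D}$, which proves (19).

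By independence of the inputs,

$$I(X_{\mathcal D};W)=I(X_{\mathcal D};W_{\mathcal D})\le\sum_{i\in\mathcal D}I\big(X_{\mathcal D};W_i\mid W_{\mathcal D\setminus\{i\}}\big).$$

By (19), the $i$th term vanishes if the group of $i$ contains all but at most $T$ members of $\mathcal D$. This is automatic for $|\mathcal D|\le T+1$. For $|\mathcal D|\le C$, it holds under a suitable association, chosen separately for each $i$. ∎

**Lemma 5.** *Let $|\mathcal A|=N+1$ and $\mathcal C=\mathcal M_k\cup\mathcal T\subseteq\mathcal A$, where $|\mathcal T|=T$ and $\mathcal T\cap\mathcal M_k=\emptyset$. Suppose that $\mathcal A\setminus\mathcal C$ meets at least $b$ groups. Then $I(X_{\mathcal A};W)=(N+1)L$, and for $\mathcal T\subseteq\mathcal D\subseteq\mathcal C$,*

$$H(X_{\mathcal A}\mid X_{\mathcal D})\ge\big(N+C+b-|\mathcal D|\big)L-I(X_{\mathcal D};W). \tag{20}$$

*Proof.* By (2) and (3), $X_{\mathcal A}$ determines $S_{\mathcal A}$ and every $S_{\mathcal A\setminus\{i\}}$. It therefore determines $W_{\mathcal A}$, so $I(X_{\mathcal A};W)=(N+1)L$. It follows that

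$$H(X_{\mathcal A}\mid X_{\mathcal D})=(N+1)L-I(X_{\mathcal D};W)+H(X_{\mathcal A}\mid X_{\mathcal D},W). \tag{21}$$

Let $O=(X_{\mathcal M_k},Y_{[U]\setminus\{k\}})$, which is a function of $X_{\mathcal A}$. Let $\mathcal I$ consist of $\mathcal C\setminus\mathcal D$ together with $b$ users of $\mathcal A\setminus\mathcal C$ from distinct groups. Then

$$
\begin{aligned}
H(X_{\mathcal A}\mid X_{\mathcal D},W)
&\ge H(O\mid X_{\mathcal D\setminus\mathcal T},W,Z_{\mathcal T})\\
&\overset{(4)}{=}H(O\mid X_{\mathcal D\setminus\mathcal T},S_{\mathcal A},W_{\mathcal T},Z_{\mathcal T})\\
&\ge H(O\mid W_{[K]\setminus\mathcal I},Z_\Sigma)-L\\
&=(|\mathcal I|-1)L.
\end{aligned}
$$

The second line uses that $X_{\mathcal D\setminus\mathcal T}$ is part of $O$. The third uses $H(S_{\mathcal A})=L$ and $\mathcal I\cap\mathcal D=\emptyset$. For the last line, fix the conditioning variables. Each $W_i$ with $i\in\mathcal I$ then determines its own component of $O$ injectively, and that component depends on no other input in $\mathcal I$.

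Since $|\mathcal I|=C-|\mathcal D|+b$, substitution into (21) gives (20). ∎

#### 1) Proof of infeasibility for $N\le V+T$

Under any one association, choose a set $\mathcal D$ of size $N$ that meets $\mathcal M_1$ and has at most $T$ members outside it. Correctness for the surviving set $\mathcal D$ makes $S_{\mathcal D}$ a function of $X_{\mathcal D}$. Since $N<K$, this contradicts (19). The infeasibility claims of Theorems 2 and 3 follow.

#### 2) Proof of the bounds on $R_X$, $R_Z$, and $R_{Z_\Sigma}$

Let $N>C$. Put $\rho=\min\{r,N\}$ and $b=\min\{U-1,d\}$, so that $\rho=C+b-1$. Fix $\mathcal A$ of size $N+1$.

For every $C$-subset $\mathcal C$ of $\mathcal A$, there is an association with $\mathcal M_1\subseteq\mathcal C$ under which $\mathcal A\setminus\mathcal C$ meets $b$ groups. The messages do not depend on the association. Lemmas 4 and 5, with $\mathcal D=\mathcal C$, therefore give

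$$H(X_{\mathcal A})-H(X_{\mathcal C})\ge(d+\rho)L$$

for all these $\mathcal C$. By Han's inequality [17], the average of $H(X_{\mathcal C})$ over the $C$-subsets of $\mathcal A$ is at least $\frac{C}{N+1}H(X_{\mathcal A})$. Averaging yields

$$H(X_{\mathcal A})\ge(N+1)\Big(1+\frac{\rho}{d}\Big)L.$$

Some user thus has $H(X_i)\ge(1+\rho/d)L$, which bounds $R_X$. By Lemma 4, $H(X_i)=H(X_i\mid W)\le H(Z_i)$, which gives the same bound on $R_Z$. Finally,

$$L_{Z_\Sigma}\ge H(X_{\mathcal A}\mid W)=H(X_{\mathcal A})-(N+1)L\ge(N+1)\frac{\rho}{d}L.$$

Together with $R_Y\ge1$, this proves $\mathcal R^*\subseteq\mathcal R(\rho/d)$. With Section IV, Theorems 1 and 2 follow.

#### 3) Proof of the bound for a fixed association

Let $N>C$ and $N\ge r$, and put $b=r-C+1\le U-1$. Choose $b$ users from distinct groups other than $\mathcal M_1$, and a set $\mathcal T$ of $T$ further users outside $\mathcal M_1$. Extend these users and $\mathcal M_1$ to a set $\mathcal A$ of size $N+1$. This is possible because $C+b\le N+1\le K$.

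Put $R=\min\{R_X,R_Z\}$. As above, $H(X_i)\le RL$ for every $i$. We apply (20) twice.

For $\mathcal D=\mathcal T\cup\{i\}$ with $i\in\mathcal M_1$, Lemma 4 gives $I(X_{\mathcal D};W)=0$. Hence $(N-T)R\ge N-T+r$.

For $\mathcal D=\mathcal M_1\cup\mathcal T$, equation (19) gives $I(X_{\mathcal D};W)\le H(W_{\mathcal T})=TL$. Hence $dR\ge d+r-T$.

These are the two bounds of Theorem 3.

## VI. Conclusion

The multi-server architecture of [3] can tolerate dropouts with one message per user and no server keys, exactly when more than $V+T$ users are guaranteed to survive. Its unit message and individual key rates cannot be retained. When the association is unknown in advance, $N\ge r$, and the characteristic exceeds $(UV)^2$, the optimal overhead is $r/(N+1-V-T)$, and all four rates can be minimized simultaneously.

Our bounds do not meet for $V+T<N<r$. They also do not meet in small characteristic, where Proposition 1 shows that the answer can differ. For a fixed association, the optimal source key rate remains open in general, as does the exact overhead when $T>0$. Finally, the general construction is existential and approaches the optimal point only with long inputs, so explicit short codes would be of interest.

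## References

[1] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[2] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458.

[3] Z. Li, X. Zhang, K. Wan, H. Sun, M. Ji, and G. Caire, "Optimal rate region for multi-server secure aggregation with user collusion," arXiv:2601.06836.

[4] Z. Li, X. Zhang, J. He, and G. Caire, "Multi-server secure aggregation with arbitrary collusion and heterogeneous security constraints," arXiv:2604.26391.

[5] Y. Zhao and H. Sun, "Information theoretic secure aggregation with user dropouts," arXiv:2101.07750.

[6] J. So et al., "LightSecAgg: A lightweight and versatile design for secure aggregation in federated learning," in *Proc. MLSys*, 2022.

[7] J. Zhu, K. Wan, and G. Caire, "Fundamental limits of information-theoretic secure aggregation with user dropouts in federated learning," arXiv:2610.25743.

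[8] Z. Li, Y. Zhao, X. Zhang, and G. Caire, "On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience," arXiv:2603.19705.

[9] Z. Li, X. Zhang, Y. Zhao, H. Yu, and G. Caire, "Information-theoretic decentralized secure aggregation with user dropouts," arXiv:2605.22261.

[10] H. Sun, "Secure aggregation with an oblivious server," arXiv:2307.13474.

[11] H. Corrigan-Gibbs and D. Boneh, "Prio: Private, robust, and scalable computation of aggregate statistics," in *Proc. USENIX NSDI*, 2017.

[12] H. Karthikeyan and A. Polychroniadou, "OPA: One-shot private aggregation with single client interaction and its applications to federated learning," arXiv:2410.22303.

[13] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, no. 11, 1979.

[14] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *Proc. CRYPTO*, 1984.

[15] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.*, vol. 52, 2004.

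[16] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, "Non-commutative Edmonds' problem and matrix semi-invariants," *Comput. Complexity*, vol. 26, 2017.

[17] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, 1978.

[18] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.
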